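# The number of communication rounds needed to find an optimal basis

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear program is distributed over one processor for each row and column, with messages travelling along the nonzeros of the matrix. For problems with a unique, strictly complementary solution, the worst-case number of rounds needed to find the optimal basis is determined up to an absolute constant. Let the matrix have norm at most 1, let the positive primal variables and reduced costs be at least 1, and let a sufficiently large $\kappa$ bound the norm of the basis inverse.

If the entries of the primal-dual solution are bounded by $Q\ge2$ and there are at most $n$ columns, where $n\ge(\kappa^3Q)^2$, the answer is $\kappa^2Q\log n$. It is attained by a truncated, constant-step variant of the Jacobi method of Kallio and Ruszczyński. If the solution instead has Euclidean norm at most $R$, with $R$ sufficiently large, the answer is $\min\{\kappa R^{2/3},\kappa^{1/2}R,R^2\}$. Here the matching method uses long messages and unrestricted local computation. Both lower bounds hold with three nonzeros per row and column.

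**Keywords:** Linear Programming, Parallel Computing, Basis Identification, Lower Bounds.

## 1. Introduction

Our aim is to establish how quickly a network of processors can find the optimal basis of the problem

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{1.1}$$

where $A$ is an $m\times n$ matrix. We write its dual with slack variables:

$$\max\{b^T\pi:\ A^T\pi+v=c,\ v\ge0\}.\tag{1.2}$$

Kallio and Ruszczyński [6] turn this pair into a game between primal and dual augmented Lagrangians. They solve the game by Jacobi steps, and they estimate the parallel time by assigning a processor to every row and column. For a unique, strictly complementary solution they prove that the optimal basis $B$ is found after finitely many iterations, and that convergence is then linear. The number of iterations in the first stage is not estimated. The ratio in the second is governed by a constant that behaves like $\kappa^{-2}$, where $\kappa=\|A\|\|B^{-1}\|$.

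The same two stages have since been studied for the primal-dual hybrid gradient method, including on degenerate problems [10, 9]. For its restarted version [2], Xiong [13] shows that the second stage needs only $O(\kappa)$ iterations per digit. The bound in [13] for the first stage is at least linear in $n$. The lower bounds for first-order methods in [2, 5] and for distributed methods in [7] concern the accuracy of approximate solutions. They leave open whether a well-conditioned basis, far from degeneracy, can be found about as quickly as its equations can be solved.

We show that it cannot, and we find the exact order of the cost. Let $\hat u=(\hat x,\hat\pi,\hat v)$ be the solution, with the problem scaled so that $\|A\|\le1$ and $\hat x_j+\hat v_j\ge1$ for all $j$. For $\|B^{-1}\|\le\kappa$ and $\kappa\ge840$, the worst-case numbers of rounds are as follows.

| Bound on the solution | Range | Rounds |
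|---|---|---|
| $\Vert\hat u\Vert_\infty\le Q$, at most $n$ columns | $Q\ge2$, $n\ge(\kappa^3Q)^2$ | $\Theta(\kappa^2Q\log n)$ |
| $\Vert\hat u\Vert_2\le R$ | $R\ge64$ | $\Theta(\min\{\kappa R^{2/3},\kappa^{1/2}R,R^2\})$ |

The first upper bound comes from the method of [6] with unit scaling, a constant stepsize and truncation at $Q$. On this class, therefore, restarts, momentum and adaptive stepsizes can save at most a constant factor. The second upper bound needs long messages and exhaustive local search. To our knowledge, these are the first matching bounds for basis identification over a general class of parallel methods.

The second bound also limits how far a change in the data can alter the basis. For linear equations, the influence of the data decays exponentially with distance [4]. The same holds for optimization problems that stay uniformly regular as the data vary [11]. We assume good conditioning of a single basis, and the range of influence then follows a power law.

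Section 2 defines the model, Section 3 constructs the example, and Section 4 derives the lower bounds. The matching methods are given in Sections 5 and 6.

## 2. The network

Unmarked norms are Euclidean or spectral. The letter $C$ denotes positive absolute constants, which we do not try to optimize.

**Regularity Condition.** Problems (1.1) and (1.2) have a unique solution $\hat u=(\hat x,\hat\pi,\hat v)$. The columns indexed by $\mathcal B=\{j:\hat x_j>0\}$ form a square nonsingular matrix $B$, and

$$\|A\|\le1,\qquad\|B^{-1}\|\le\kappa,\qquad\hat x_j+\hat v_j\ge1\quad\text{for all }j.$$

Up to scaling, this is the strict complementarity assumption of [6]. It implies $\kappa\ge1$. We write $\mathcal N$ for the complement of $\mathcal B$. Among the problems satisfying the condition, $\mathcal C_\infty(\kappa,Q)$ consists of those with $\|\hat u\|_\infty\le Q$, and $\mathcal C_2(\kappa,R)$ of those with $\|\hat u\|\le R$.

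There is one processor for each row and each column. Row $i$ and column $j$ are neighbours if $a_{ij}\ne0$, and distances are measured in this graph. A processor initially knows its type, its datum $b_i$ or $c_j$, the coefficients on its links, and the parameters of the class. In one *round* it exchanges messages of arbitrary length with its neighbours and performs an arbitrary computation. We consider two kinds of methods.

**Labelled methods.** Processors know their indices and may share random numbers. This is the model of Linial [8], with randomization.

**Broadcast methods.** Processors run a common deterministic program and do not know their indices. In each round they all receive an additional common message, which may be any function of the entire problem and of the computation so far.

The method of [6], started at zero, is a broadcast method: an iteration takes two rounds, and the stepsize is the common message. Primal-dual methods with global stepsize and restart rules are of this kind too.

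A method *finds the basis in $k$ rounds* on a class if, for every problem in the class, each column processor decides correctly after $k$ rounds whether it belongs to $\mathcal B$. For a randomized method we require only that each decision be correct with probability greater than $1/2$.

## 3. The example

We construct two problems whose data differ only at the two ends of a long tree of modules, but whose bases differ in every module. Each basis cuts the tree at every second module, which keeps it well conditioned. The difference between the solutions crosses each module along $w$ parallel paths, losing only a fraction of order $1/(wa)$ of its strength.

**Lemma 1.** *Let $w\ge4$ be a power of two, and let $\ell\ge w$, $a\ge1$, $g\ge1$ be integers. There are two problems, with solutions $\hat u^+$ and $\hat u^-$, which share a matrix with at most three nonzeros in each row and column and have the following properties.*

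*(a) Both problems and their direct sum belong to $\mathcal C_\infty(210\ell,2a)$. The direct sum has at most $2w^2\ell a4^g$ columns, and*

$$\|\hat u^+\|^2+\|\hat u^-\|^2\le16w^2\ell a^34^g.$$

*(b) Let $\mathcal H$ be the set of columns at distance at least $gw\ell a/2$ from every processor whose data differ in the two problems. Some column of $\mathcal H$ is basic in exactly one of them, and*

$$\sum_{j\in\mathcal H}(\hat x_j^+-\hat x_j^-)^2\ge w^2\ell a^32^g/16.$$

**Proof.** *The tree of modules.* Put $h=wa/4$ and $\varepsilon=1/(wa)$. For $t\ge0$ define

$$\mu_t=\frac12+\frac{t\bmod h}{2h},\qquad\lambda_t=\mu_t+\varepsilon,\qquad\nu_t=\mu_t+2\varepsilon.$$

These numbers lie in $[1/2,1]$. Let $d_t=2$ if $h$ divides $t+1$, and $d_t=1$ otherwise. Then

$$d_t\mu_{t+1}=\nu_t.\tag{3.1}$$

The modules form a rooted tree with depths $t=0,\dots,(2g+1)h-1$. Except at the last depth, a module at depth $t$ has $d_t$ children. Thus there are $2^{\lfloor t/h\rfloor}$ modules at depth $t$, and fewer than $2h4^g$ in all.

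*The matrix.* Let $F$ be the complete binary tree with root $o$ and $w$ leaves. Let $\varphi_s$ be the fraction of its leaves that lie in the subtree of $s$. Extend $F$ to a tree $G$ by hanging a path of $\ell$ new vertices from each leaf $s$, and call the last vertex of this path $s^*$.

A module $\alpha$ at depth $t$ has variables $p_s^\alpha$, $s\in F$, and $q_s^\alpha$, $s\in G$. Its *tie rows* and *balance rows* are, respectively, the linear forms

$$p_s^\alpha-p^\alpha_{\mathrm{parent}(s)},\qquad s\in F\setminus\{o\},\tag{3.2}$$

$$q_s^\alpha-\sum_{s'\text{ child of }s\text{ in }G}q_{s'}^\alpha+f_s^\alpha,\qquad s\in G.\tag{3.3}$$

Here, for each leaf $s$ of $F$,

$$f_s^\alpha=\lambda_tp_s^\alpha,\qquad f_{s^*}^\alpha=-\mu_{t+1}\sum_{\beta\text{ child of }\alpha}p_s^\beta,\tag{3.4}$$

and all other $f_s^\alpha$ are zero. Let $M$ be the matrix of these forms. It has at most three nonzeros in each row and column, all of modulus at most 1. Hence $\|M\|\le3$.

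We call $p_o^\alpha$ and $q_o^\alpha$ the *switch columns*. Put $\sigma_j=-1$ for $q_o^\alpha$ at even depths and for $p_o^\alpha$ at odd depths, and $\sigma_j=1$ for all other columns. Define $\Sigma=\operatorname{diag}(\sigma_j)$ and $A=M\Sigma/3$.

*The solutions.* Define a vector $\xi$ by the following values in each module at depth $t$:

$$p_s=a\quad(s\in F),\qquad q_s=\varphi_s\quad(s\in F),\qquad q_s=\nu_ta\quad(s\in G\setminus F).$$

At a leaf $s$ of $F$, the form (3.3) equals $1/w-\nu_ta+\lambda_ta=0$. At $s^*$ it vanishes by (3.1), unless the module has no children. All other forms vanish directly. Thus $M\xi$ is supported on the rows $s^*$ of the deepest modules.

Next, let $\eta$ equal $a$ on every balance row and $-\varphi_s$ on tie row $s$. Put $\zeta=M^T\eta$. Then $\zeta$ equals $1$ at $p_o^\alpha$ and $a$ at $q_o^\alpha$. At a leaf variable $p_s^\alpha$ of depth $t>0$ it equals $-1/w+\lambda_ta-\mu_ta=0$. It also vanishes at all remaining columns, except the leaf variables $p_s$ of the root module.

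Set $\hat\pi^\pm=\pm3\eta/2$. For a column that is not a switch column, set

$$\hat x_j^+=1+\xi_j,\qquad\hat x_j^-=1,\qquad\hat v_j^\pm=0.$$

For a switch column with sign $\sigma=\sigma_j$, set

$$(\hat x_j^\sigma,\hat v_j^\sigma)=(\xi_j,0),\qquad(\hat x_j^{-\sigma},\hat v_j^{-\sigma})=(0,\zeta_j).$$

Finally, let $b^\pm=A\hat x^\pm$ and $c^\pm=A^T\hat\pi^\pm+\hat v^\pm$.

Both points are feasible and complementary, with $\hat x_j^\pm+\hat v_j^\pm\ge1$ and $\|\hat u^\pm\|_\infty\le2a$. Each basis omits one switch column per module, so it is square. By Lemma A in the Appendix, it is nonsingular and its inverse has norm at most $210\ell$. Complementary slackness then gives uniqueness.

A module has $4w-2+w\ell\le2w\ell$ columns, which gives the stated column count. A solution has at most twice as many nonzero entries as there are columns. This proves (a).

*Distances.* Since $\hat x^+-\hat x^-=\Sigma\xi$, we have $b^+-b^-=M\xi/3$. Also $c^+-c^-=\Sigma\zeta+\hat v^+-\hat v^-$, and this vector is supported on the leaf variables $p_s$ of the root module.

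In a module at depth $t$, assign heights $2\ell t+2i-1$ and $2\ell t+2i$ to the column and the row of the $i$th vertex of each hanging path. Assign height $2\ell t$ to all its other rows and columns. The heights of neighbours differ by at most one, and the data differ only at heights $0$ and $2\ell(2g+1)h$.

Consequently, all columns of the $h2^g$ modules with $gh\le t<(g+1)h$ are at distance at least $2\ell gh=gw\ell a/2$ from the differing data. Their switch columns are basic in exactly one problem. Each of these modules also has $w\ell$ path columns with $\hat x_j^+-\hat x_j^-\ge a/2$. This proves (b). ∎

## 4. Lower bounds

Define

$$\Psi(\kappa,R)=\min\{\kappa R^{2/3},\ \kappa^{1/2}R,\ R^2\}.$$

We pass from the example to lower bounds by the standard indistinguishability arguments of distributed computing [1, 8].

**Theorem 1.** *Let $\kappa\ge840$. Even on problems with at most three nonzeros in each row and column, every labelled or broadcast method needs at least*

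*(i) $\kappa^2Q(\log n)/C$ rounds to find the basis on the problems of $\mathcal C_\infty(\kappa,Q)$ with at most $n$ columns, if $Q\ge2$ and $n\ge(\kappa^3Q)^2$;*

*(ii) $\Psi(\kappa,R)/C$ rounds to find the basis on $\mathcal C_2(\kappa,R)$, if $R\ge64$.*

**Proof.** Run a labelled method on both problems of Lemma 1 with the same random numbers. Run a broadcast method on their direct sum, with links numbered identically in the two copies. In either case, induction on $k$ shows that corresponding processors at distance greater than $k$ from the differing data have equal states after $k$ rounds. In the broadcast case this uses the fact that both copies receive the same common message.

If $k<gw\ell a/2$, the column in Lemma 1(b) therefore makes the same decision in both problems, and one of the two decisions is wrong. In particular, they cannot both be correct with probability greater than $1/2$. It remains to choose the parameters.

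For (i), let $w=\ell$ be the largest power of two not exceeding $\kappa/210$. Put $a=\lfloor Q/2\rfloor$ and $g=\lfloor\log_4\sqrt n\rfloor$. The direct sum has at most $\kappa^3Q4^g\le n$ columns. The bound follows from $w\ge\kappa/420$, $a\ge Q/4$ and $g\ge(\log_2n)/8$.

For (ii), put $g=1$ and $S=R^2/64$. Let $\ell$, and then $w$, be the largest powers of two satisfying

$$\ell\le\min\{\kappa/210,\ S/16\},\qquad w\le\min\{\ell,\ \sqrt{S/\ell}\}.$$

Let $a=\lfloor(S/(w^2\ell))^{1/3}\rfloor$. Then $\ell\ge w\ge4$, $a\ge1$ and $64w^2\ell a^3\le R^2$. Moreover,

$$w\ell a\ge\tfrac12\ell(wS/\ell)^{1/3}\ge\tfrac13\min\{\ell S^{1/3},\sqrt{\ell S}\}.$$

Since $\ell\ge\min\{\kappa/420,S/32\}$, the last expression is at least $\Psi(\kappa,R)/C$. ∎

The example also limits every convergence estimate that is independent of the dimension.

**Theorem 2.** *Let $\kappa\ge840$, $Q\ge2$ and $k\ge0$. For every labelled or broadcast method there is a problem in $\mathcal C_\infty(\kappa,Q)$, with at most three nonzeros in each row and column, on which the vector $x$ output by the column processors after $k$ rounds satisfies*

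$$\mathbb E\|x-\hat x\|^2\ge2^{-10}\exp\left(-\frac{Ck}{\kappa^2Q}\right)\|\hat u\|^2.$$

**Proof.** Choose $w=\ell$ and $a$ as in Theorem 1(i), and put $g=\lfloor2k/(w^2a)\rfloor+1$. As above, the outputs on $\mathcal H$ coincide in the two problems. By Lemma 1(b), their squared errors add up to at least $w^2\ell a^32^g/32$. By Lemma 1(a), this is at least $2^{-g-9}(\|\hat u^+\|^2+\|\hat u^-\|^2)$. The assertion follows for the direct sum in the broadcast case, and for one of the two problems in the labelled case. ∎

## 5. The Jacobi method

We take the iteration of [6] with penalty parameter 1, unit scaling and stepsize $1/4$. Let $[\,\cdot\,]_0^Q$ denote componentwise projection onto $[0,Q]$.

**Initialization.** Choose $\pi^0$ and $x^0,v^0\in[0,Q]^n$.

**Prediction.** Compute

$$y^k=b-Ax^k,\quad z^k=c-A^T\pi^k-v^k,\quad\tilde\pi^k=\pi^k+y^k,\quad\tilde x^k=x^k-z^k.$$

**Update.** Set

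$$x^{k+1}=\left[x^k-\tfrac14(c-A^T\tilde\pi^k)\right]_0^Q,\quad\pi^{k+1}=\pi^k+\tfrac14(b-A\tilde x^k),\quad v^{k+1}=\left[v^k-\tfrac14\tilde x^k\right]_0^Q.$$

An iteration takes two rounds, with one number per message. It uses neither labels nor broadcasts.

**Theorem 3.** *For a problem in $\mathcal C_\infty(\kappa,Q)$, the errors $W_k=\|u^k-\hat u\|^2$ satisfy*

$$W_{k+1}\le\left(1-\frac1{1024\kappa^2Q}\right)W_k\qquad\text{for all }k\ge0.$$

**Proof.** We suppress the superscript $k$ and put

$$e=z-A^Ty,\qquad e'=-z,\qquad Y=\|y\|^2+\|z\|^2.$$

Then $c-A^T\tilde\pi=v+e$, $b-A\tilde x=y+Az$ and $\tilde x=x+e'$. Substituting $y=-A(x-\hat x)$ and $z=-A^T(\pi-\hat\pi)-(v-\hat v)$ gives the relation on which [6] is based:

$$\langle v+e,x-\hat x\rangle-\langle y+Az,\pi-\hat\pi\rangle+\langle x+e',v-\hat v\rangle=\langle x,v\rangle+Y.\tag{5.1}$$

The cross terms in $\|e\|^2+\|y+Az\|^2$ cancel, so

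$$\|e\|^2+\|e'\|^2+\|y+Az\|^2\le3Y.\tag{5.2}$$

To obtain a global ratio we keep track of the progress made by projection at zero. Consider a column with $x_j\le v_j$. In the opposite case, exchange $(x_j,\hat x_j,e_j)$ with $(v_j,\hat v_j,e'_j)$ in all formulae for that column. Define

$$d_j=\min\{x_j,\tfrac14(v_j+e_j)\},\qquad s_j=\tfrac14(v_j+e_j)-d_j,$$

$$S_j=v_j(x_j-d_j)+d_j^2+s_j\hat x_j.$$

Then $s_j\ge0$, $s_jx_j=s_jd_j$, and each term of $S_j$ is nonnegative. Truncation at $Q$ cannot increase the error, so

$$\begin{aligned}(x_j^{k+1}-\hat x_j)^2&\le(x_j-d_j-\hat x_j)^2\\&=(x_j-\hat x_j)^2-\tfrac12(v_j+e_j)(x_j-\hat x_j)+\tfrac12(v_j+e_j)d_j-d_j^2-2s_j\hat x_j.\end{aligned}$$

For $v_j$ we simply omit the projection. Summing over all coordinates and using (5.1), we get

$$W_{k+1}\le W_k-\tfrac12Y+\tfrac1{16}\|y+Az\|^2+\sum_jT_j,$$

where

$$T_j=-\tfrac12v_j(x_j-d_j)+\tfrac12e_jd_j-d_j^2-2s_j\hat x_j+\tfrac1{16}(x_j+e'_j)^2.$$

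Since $d_j\le x_j\le v_j$,

$$x_j^2\le2x_j(x_j-d_j)+d_j^2\le2v_j(x_j-d_j)+d_j^2.\tag{5.3}$$

Together with $e_jd_j\le d_j^2+e_j^2/4$ and $(x_j+e'_j)^2\le2x_j^2+2(e'_j)^2$, this gives $T_j\le-S_j/4+(e_j^2+(e'_j)^2)/8$. Writing $S=\sum_jS_j$ and applying (5.2), we obtain

$$W_{k+1}\le W_k-Y/8-S/4.\tag{5.4}$$

It remains to compare this decrease with $W_k$. Define

$$\omega_j=x_j\quad(j\in\mathcal N),\qquad\omega_j=v_j\quad(j\in\mathcal B).\tag{5.5}$$

Again let $x_j\le v_j$. If $j\in\mathcal N$, then $\omega_j^2\le2S_j$ by (5.3). If $j\in\mathcal B$, we use $v_j=4d_j+4s_j-e_j$ and $v_j\le Q$ to get

$$v_j^2\le\tfrac12v_j^2+16d_j^2+4Qs_j+e_j^2.$$

As $\hat x_j\ge1$, it follows that $\omega_j^2\le32QS_j+2e_j^2$. Including the symmetric case and using (5.2), we have $\|\omega\|^2\le32QS+6Y$.

Finally,

$$B(x-\hat x)_{\mathcal B}=-y-A_{\mathcal N}\omega_{\mathcal N},\quad B^T(\pi-\hat\pi)=-z_{\mathcal B}-\omega_{\mathcal B},\quad v-\hat v=-z-A^T(\pi-\hat\pi).$$

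Therefore

$$W_k\le8\kappa^2(Y+\|\omega\|^2)\le1024\kappa^2Q\,(Y/8+S/4),$$

and (5.4) gives the assertion. ∎

**Corollary 1.** *For a problem in $\mathcal C_\infty(\kappa,Q)$ with at most $n$ columns, the method started at zero satisfies $\mathcal B=\{j:x_j^k>v_j^k\}$ whenever $k\ge1024\kappa^2Q\ln(4nQ^2)$.*

**Proof.** We have $W_0\le2nQ^2$, so $W_k<1/2$. Hence $x_j^k-v_j^k$ differs from $\hat x_j-\hat v_j$ by less than 1, and the two numbers have the same sign. ∎

Thus Theorem 1(i) is sharp up to a constant factor, and so is the exponent in Theorem 2.

## 6. The range of influence

To match Theorem 1(ii), we show that the optimality conditions near a column determine whether it is basic. Call $(x,\pi)$ an *$r$-local solution at column $j_0$* if, with $v=c-A^T\pi$,

$$(Ax)_i=b_i,\qquad\min\{x_j,v_j\}=0,\qquad\max\{x_j,v_j\}\ge1$$

for all rows $i$ and columns $j$ within distance $2r$ of $j_0$. Define $\omega_j$ by (5.5). For these columns, $\omega_j=0$ if the local solution classifies $j$ correctly, and $\omega_j\ge1$ otherwise.

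The next proof uses a boundary flux, as in energy proofs of Saint-Venant's principle [12], and exponential weights, as in [3].

**Theorem 4.** *Assume the Regularity Condition. Let $(x,\pi)$ be an $r$-local solution at $j_0$ with $\|x-\hat x\|^2+\|\pi-\hat\pi\|^2\le\Delta^2$. If $\omega_{j_0}>0$, then $r\le C\Psi(\kappa,\Delta)$.*

**Proof.** *The flux.* Put $\xi=x-\hat x$ and $\eta=\pi-\hat\pi$. Layer $t$ consists of the columns at distance $2t$ and the rows at distance $2t+1$ from $j_0$. Let $\xi^t$ and $\eta^t$ be the restrictions to this layer, extended by zeros, and put $H_t=\|\xi^t\|^2+\|\eta^t\|^2$. Then $\sum_tH_t\le\Delta^2$.

For a column in layers $0,\dots,r$, complementarity gives

$$\xi_j(A^T\eta)_j=x_j\hat v_j+\hat x_jv_j\ge\omega_j.$$

Each of these numbers is either zero or at least 1. For $t\le r$, let $J_t$ be their sum over layers $0,\dots,t$. Since $A\xi$ vanishes on the rows of the layers before $t$,

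$$1\le J_0\le J_t=\langle\eta^t,A\xi^t\rangle\le H_t/2.\tag{6.1}$$

The sequence $J_t$ is nondecreasing. Summing (6.1) gives $r+1\le\Delta^2/2$, which is one of the three required bounds. It also shows that $\Delta\ge1$, so we may assume $r\ge2$.

*An estimate on a window.* Take integers $s$ and $L$ with $0\le s-L$, $s+L\le r$ and $\delta:=\exp(-L/(4\kappa))\le1/4$. On the window $s-L<t\le s+L$, let $H$ be the sum of the $H_t$, and put $D=J_{s+L}-J_{s-L}$. The restriction $\bar\omega$ of $\omega$ to the window satisfies $\|\bar\omega\|\le\|\bar\omega\|_1\le D$. We claim that

$$\kappa J_{s-L}\le36\kappa^2D^2+\delta^2H.\tag{6.2}$$

Define

$$\psi_t=\max\{0,\exp(-|t-s|/(4\kappa))-\delta\},\qquad\bar\xi=\sum_t\psi_t\xi^t,\qquad\bar\eta=\sum_t\psi_t\eta^t.$$

For $t$ in the window, on the rows of layer $t-1$ and on the basic columns of layer $t$, respectively, we have

$$A\bar\xi=(\psi_t-\psi_{t-1})A\xi^t,\qquad A^T\bar\eta=-\psi_{t-1}\omega+(\psi_t-\psi_{t-1})A^T\eta^t.$$

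For $t$ outside the window, the left sides vanish. Also $\|\bar\xi_{\mathcal N}\|\le\|\bar\omega_{\mathcal N}\|$, and the Regularity Condition gives

$$\|\bar\xi\|\le\kappa\|A\bar\xi\|+2\kappa\|\bar\xi_{\mathcal N}\|,\qquad\|\bar\eta\|\le\kappa\|B^T\bar\eta\|.$$

Hence $X=(\|\bar\xi\|^2+\|\bar\eta\|^2)^{1/2}$ satisfies

$$X\le2\kappa D+\kappa\Big(\sum_t(\psi_t-\psi_{t-1})^2H_t\Big)^{1/2}.$$

In the window, $\kappa|\psi_t-\psi_{t-1}|\le(\psi_t+\delta)/3$, because $\kappa(\exp(1/(4\kappa))-1)\le1/3$. The last term is therefore at most $(X+\delta\sqrt H)/3$. It follows that $X\le3\kappa D+\delta\sqrt H/2$.

On the other hand, $\psi_t\ge1/2$ when $|t-s|\le\kappa$, and there are at least $\kappa$ such layers. By (6.1), $X^2\ge\kappa J_{s-L}/2$. This proves (6.2).

*Choosing the window.* Let $T_0$ be the largest power of two not exceeding $r/2$. Summing (6.1) over $T_0<t\le2T_0$ gives $T_0J_{T_0}\le\Delta^2/2$. Choose $T\in\{1,2,4,\dots,T_0\}$ to minimize $J_T/T^3$. Put $J=J_T$ and $\Gamma=\Delta^2/(TJ)$. By this choice,

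$$\Gamma\ge2(T_0/T)^4,\qquad J_{T/2}\ge J/8\quad\text{if }T\ge2.\tag{6.3}$$

Set $L=\lceil4\kappa\ln(64\Gamma)\rceil$. Then $\delta\le1/(64\Gamma)$ and $L\le5\kappa\ln(64\Gamma)\le16\kappa\Gamma$. We shall show that

$$T\le16LJ,\qquad T^2\le384^2\kappa L^2J.\tag{6.4}$$

If $T<4L$, both inequalities follow from $J\ge1$. Otherwise $(T/2,T]$ contains at least $T/(8L)$ disjoint windows. Their values of $D/J+H/\Delta^2$ add up to at most 2, so one of them has

$$D\le16LJ/T,\qquad H\le16L\Delta^2/T=16L\Gamma J.$$

For this window, $\delta^2H\le LJ/(256\Gamma)\le\kappa J/16$. Now (6.2) and (6.3) give $J\le576\kappa D^2$. In particular $D>0$, and hence $D\ge1$. Comparing these two lower estimates for $D$ with $D\le16LJ/T$ proves (6.4).

Substitute $J=\Delta^2/(T\Gamma)$ in (6.4) and use $T_0\le T\Gamma^{1/4}$. We obtain

$$T_0^2\le C\kappa\Delta^2\,\frac{\ln(64\Gamma)}{\Gamma^{1/2}},\qquad T_0^3\le C\kappa^3\Delta^2\,\frac{\ln^2(64\Gamma)}{\Gamma^{1/4}}.$$

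Both fractions are bounded for $\Gamma\ge2$. Since $r<4T_0$, the remaining two bounds follow. ∎

**Corollary 2.** *A deterministic labelled method finds the basis on $\mathcal C_2(\kappa,R)$ in $O(\Psi(\kappa,R))$ rounds.*

**Proof.** Let $r$ be the least integer greater than $C\Psi(\kappa,2R)$, with $C$ from Theorem 4. In $2r+1$ rounds, column $j$ collects all data within distance $2r+1$. It then finds an $r$-local solution at $j$ that is supported in this neighbourhood and has norm at most $R$. One exists, namely the restriction of $(\hat x,\hat\pi)$. One can be found by enumerating the complementarity patterns and solving a convex quadratic program for each.

The point found is within distance $2R$ of $(\hat x,\hat\pi)$. By Theorem 4, $j\in\mathcal B$ if and only if $x_j>0$. ∎

**Remark.** Theorem 4 is also a sensitivity result. Change $b$ and $c$ so that the new problem has a solution with $x_j+v_j\ge1$ for all $j$, at distance at most $\Delta$ from the old solution. Every column that changes status then lies within distance $O(\Psi(\kappa,\Delta))$ of a changed datum, whatever the conditioning of the new basis. We do not know whether the bound of Corollary 2 can be attained with short messages.

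## Appendix

**Lemma A.** *Let $M$ be the matrix (3.2)-(3.4). Suppose that $x=(p,q)$ has $p_o^\alpha=0$ at all depths of one parity and $q_o^\alpha=0$ at all depths of the other. Then $\|x\|\le70\ell\|Mx\|$.*

**Proof.** Put $r=Mx$. By homogeneity, it suffices to show that $\|r\|\le1$ implies $\|x\|\le70\ell$.

The difference $\bar p_s^\alpha=p_s^\alpha-p_o^\alpha$ is the sum of $r$ over the tie rows on the path from $o$ to $s$. The terms coming from $i$ levels above $s$ form a vector of norm at most $2^{i/2}$, since each entry of $r$ is repeated at most $2^i$ times. Summing over $0\le i<\log_2w$ gives $\|\bar p\|\le2.5\sqrt w$.

Consider a module $\alpha$ of the parity for which $q_o^\alpha=0$. Its children have $p_o^\beta=0$. Adding its balance rows gives

$$\lambda_twp_o^\alpha=\sum_{s\in G}r_s^\alpha-\sum_{s\text{ leaf of }F}\Big(\lambda_t\bar p_s^\alpha-\mu_{t+1}\sum_{\beta\text{ child of }\alpha}\bar p_s^\beta\Big),$$

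where $r_s^\alpha$ refers to balance row $s$. The right side involves at most $1.5w\ell$ entries of $r$ and $3w$ entries of $\bar p$, with coefficients of modulus at most 1. Different modules of this parity use disjoint entries. Since $\lambda_t\ge1/2$ and $\ell\ge w$,

$$\|(p_o^\alpha)_\alpha\|\le\frac2w\left(\sqrt{1.5w\ell}+\sqrt{3w}\cdot2.5\sqrt w\right)\le11.2\sqrt{\ell/w}.$$

Therefore $\|p\|\le2.5\sqrt w+11.2\sqrt{2\ell}\le19\sqrt\ell$.

By (3.3), $q$ is obtained by summing $r-f$ over the subtrees of $G$. On a vector supported on one level of $G$, this summation multiplies the squared norm by at most

$$\ell+(1+2+4+\dots+w)\le3\ell.$$

There are at most $2\ell$ levels, so the contribution of $r$ has norm at most $\sqrt6\,\ell$. By (3.1) and (3.4), $f$ is the sum of two vectors, each supported on one level and of norm at most $\|p\|$. Hence

$$\|q\|\le\sqrt6\,\ell+2\sqrt{3\ell}\cdot19\sqrt\ell\le69\ell.$$

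As $\ell\ge4$, we also have $\|p\|\le9.5\ell$, and so $\|x\|\le70\ell$. ∎
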